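# SPT optimality by counting predecessors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shortest Processing Time (SPT) rule minimizes total completion time when jobs that are all available at time 0 are scheduled without preemption on $m$ identical machines. We prove this classical theorem by a two-paragraph induction. The key observation is that, among any $k$ jobs, at least $k-m$ must wait for distinct immediate predecessors to finish. The proof uses no interchange argument, positional coefficients, rearrangement inequality or linear programming. For equal processing times, the statement proved by induction is exactly the validity of the inequalities of Cho, Shmoys and Henderson, and we recover their description of the scheduling polyhedron from it. The induction also extends to identical machines that become available at different times.

*Keywords:* Scheduling; Parallel machines; Total completion time

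## 1. Introduction

Suppose that $n$ jobs, all present at time 0, must be run on $m$ identical machines. Job $j$ occupies one machine for an uninterrupted period of length $p_j>0$. No machine runs two jobs at once, and idle time is allowed. The goal is to minimize the sum of the completion times $C_j$, a problem written $P||\sum C_j$. The Shortest Processing Time (SPT) rule starts a shortest waiting job whenever a machine is free, breaking ties arbitrarily. It has long been known that this rule is optimal [2].

We give a short proof of this theorem. We show by induction on $k$ that *any $k$ jobs, in any schedule, have total completion time at least that of the first $k$ jobs under SPT*. The theorem is the case $k=n$.

Several other proofs are known. The standard one is coefficient matching [2,5], and a recent complete account is given by Zhang [10]. Li [6] gives a variant that splits processing times into layers and balances each layer across the machines. Huang [4] uses interchanges to prove a more general result of Meilijson and Tamir [7]. Cho, Shmoys and Henderson [1] swap weights with processing times, and then solve the resulting problem $P|p_j=p|\sum w_jC_j$ by optimizing over a supermodular polyhedron.

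The argument closest to ours is the analysis of preemptive SPT on uniform machines, as presented by Lenstra and Shmoys [5, Chapter 8]. It orders the completion times, bounds the work that can be done between consecutive completions, and combines the resulting inequalities. For unit speeds, those inequalities also imply our bound on $k$ jobs, so the bound itself is not new. Related properties of list rules are also known in stochastic scheduling [9]. Our contribution is the derivation by induction on sets of predecessors, which we have not found in the literature. Unlike the argument in [5], it applies only to nonpreemptive schedules, which are the setting of the theorem.

Section 2 explains the idea and compares it with the earlier proofs. Section 3 contains the proof, followed by the weighted and polyhedral results of [1] for identical machines. Section 4 treats machine availability times, and uniform machines with equal processing times.

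## 2. Insights from immediate predecessors

In a given schedule, call the job that runs directly before job $j$ on its machine the *predecessor* of $j$. At most $m$ jobs have no predecessor, and different jobs have different predecessors.

A completion time is a processing time plus a starting time, and a job cannot start before its predecessor completes. So the total completion time of $k$ jobs is at least their total length plus the total completion time of their predecessors. The second term is a quantity of the kind we set out to bound, and we may keep just $k-m$ of its summands. We do not know which jobs the predecessors are, so we make the induction hypothesis cover every set of jobs.

SPT loses nothing in this estimate. Its first $k$ jobs are the $k$ shortest, and their positive starting times are exactly the completion times of its first $k-m$ jobs.

For comparison, a complete proof by coefficient matching has four steps:

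1. Remove idle time and rewrite the objective so that a job in the $\ell$th position from the end of its machine contributes $\ell p_j$.
2. Identify the smallest possible multiset of coefficients $\ell$.
3. Use the rearrangement inequality to match these coefficients to the jobs.
4. Derive a recurrence for the SPT completion times, and unroll it to check that SPT realizes the matching.

The proof below keeps the recurrence from step 4, but does not unroll it. One predecessor count replaces everything else. In contrast to the interchange and preemptive arguments, the competing schedule is never modified, its completion times are never sorted, and it need not be optimal.

## 3. SPT optimality

Fix a run of the SPT rule, and number the jobs in the order in which it starts them, taking simultaneous starts one at a time. Thus $p_1\le\dots\le p_n$. Let $t_j$ be the completion time of job $j$ in this run, and let $T_k=t_1+\dots+t_k$. For $k\le 0$, set $t_k=T_k=0$.

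**Theorem 3.1.** *In every nonpreemptive schedule on $m$ identical machines, every set $\mathcal S$ of $k$ jobs satisfies*

$$\sum_{j\in\mathcal S}C_j\ \ge\ T_k. \tag{1}$$

*In particular, taking $k=n$, the SPT rule is optimal for $P||\sum C_j$.*

**Proof.** Under SPT, job $j+1$ starts no earlier than job $j$ and is no shorter, so $t_1\le\dots\le t_n$. Machines therefore become free at times $0,\dots,0,t_1,t_2,\dots$, in this order, with $m$ zeros. Each of these events starts the next job, as long as one remains. Hence $t_j=p_j+t_{j-m}$, and summing over $j\le k$ gives

$$T_k=(p_1+\dots+p_k)+T_{k-m}.$$

Now take any schedule and use induction on $k$. The processing times in $\mathcal S$ total at least $p_1+\dots+p_k$, so it suffices to show that the starting times total at least $T_{k-m}$. This is trivial if $k\le m$. Otherwise, choose $k-m$ jobs in $\mathcal S$ that are not first on their machines. Each starts no earlier than its predecessor completes. These $k-m$ predecessors are distinct, so by induction their completion times total at least $T_{k-m}$. $\square$

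This completes the proof of SPT optimality. The rest of the section shows that the other conclusions of [1] for identical machines also follow from (1). Let

$$\mathcal P=\Big\{x\in\mathbb R^n:\ \sum_{j\in\mathcal S}x_j\ge T_{|\mathcal S|}\ \text{ for all }\mathcal S\subseteq\{1,\dots,n\}\Big\}.$$

By Theorem 3.1, $\mathcal P$ contains the completion time vector of every schedule, including $t=(t_1,\dots,t_n)$.

**Corollary 3.2.** *If $w_1\ge\dots\ge w_n\ge0$ in the above numbering, then $t$ minimizes $\sum_j w_jx_j$ over $\mathcal P$. For such weights, the SPT schedule therefore minimizes $\sum_j w_jC_j$.*

**Proof.** Set $w_{n+1}=0$. For $x\in\mathcal P$, summation by parts gives

$$\sum_{j=1}^n w_jx_j=\sum_{k=1}^n(w_k-w_{k+1})\sum_{j=1}^k x_j\ \ge\ \sum_{k=1}^n(w_k-w_{k+1})\,T_k=\sum_{j=1}^n w_jt_j. \qquad\square \tag{2}$$

The multipliers $w_k-w_{k+1}$ are the dual solution used in [1]. When all processing times are equal, every order is an SPT order. Corollary 3.2 then shows that starting a heaviest waiting job is optimal for $P|p_j=p|\sum w_jC_j$, which is Corollary 3.4 of [1].

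For equal processing times we have $t_j=p\lceil j/m\rceil$. Writing $k=am+b$ with $0\le b<m$, we get

$$T_k=\tfrac p2\big(a(a+1)m+2(a+1)b\big),$$

which is the right-hand side of the inequalities in [1]. The next statement is thus Theorem 3.3 of that paper. We deduce it by the standard separation argument for permutation polytopes, whose description goes back to Rado [8]. This takes the place of supermodularity and the greedy algorithm of Edmonds [3].

**Theorem 3.3.** *If all processing times are equal, then $\mathcal P$ is the convex hull of the completion time vectors of all schedules.*

**Proof.** Call this convex hull $\mathcal H$. We already know that $\mathcal H\subseteq\mathcal P$. Let $V$ be the set of vectors obtained by permuting the coordinates of $t$, and let $\mathcal Q=\operatorname{conv}(V)+\mathbb R^n_+$. We show that $\mathcal P\subseteq\mathcal Q\subseteq\mathcal H$.

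The jobs are interchangeable, so each $v\in V$ is a completion time vector. So is $v+\lambda e_j$ for all sufficiently large $\lambda$, where $e_j$ is the $j$th unit vector, because job $j$ can be postponed until all others are done. By convexity, $v+\lambda e_j\in\mathcal H$ for every $\lambda\ge0$. For $d\in\mathbb R^n_+$, the point $v+d$ is the average of the $n$ points $v+nd_je_j$. Hence $\mathcal Q\subseteq\mathcal H$.

Suppose that $x\in\mathcal P\setminus\mathcal Q$. Since $\mathcal Q$ is closed and convex, some vector $w$ satisfies $w^{\mathsf T}x<w^{\mathsf T}q$ for all $q\in\mathcal Q$. Since $\mathcal Q$ is closed under increasing any coordinate, $w\ge0$. Both $\mathcal P$ and $\mathcal Q$ are invariant under permutations of coordinates, so we may assume that $w_1\ge\dots\ge w_n$. Then (2) gives $w^{\mathsf T}x\ge w^{\mathsf T}t$, a contradiction because $t\in\mathcal Q$. $\square$

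## 4. Extensions

We adapt the arguments to two further settings in which the conclusions are known. We do not treat the eligibility constraints studied in [1, Section 4.2].

### 4.1. Machine availability times

Suppose that the machines are identical, but machine $i$ cannot be used before time $a_i\ge0$. SPT remains optimal [4]. The predecessor count proves this as well. Define the numbering, $t_j$ and $T_k$ from a run of SPT in this setting.

**Theorem 4.1.** *With machine availability times, inequality (1) holds for every nonpreemptive schedule and every set of $k$ jobs. In particular, SPT minimizes total completion time.*

**Proof.** Under SPT, machines become free at the times in the multiset

$$A=\{a_1,\dots,a_m,t_1,\dots,t_n\},$$

and each such event starts the next job, as long as one remains. Thus $T_k$ equals $p_1+\dots+p_k$ plus the sum of the $k$ smallest members of $A$.

Take any schedule and use induction on $k$, the case $k=0$ being trivial. It suffices to consider a set $\mathcal S$ of $k\ge1$ jobs that finish earliest. Let $r$ of them be first on their machines. Then $r\ge1$, since a job that finishes earliest has no predecessor.

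The starting times of these $r$ jobs are at least the availability times of $r$ different machines. The other $k-r$ jobs have distinct predecessors, so by induction their starting times total at least $t_1+\dots+t_{k-r}$. The starting times in $\mathcal S$ therefore total at least a sum of $k$ members of $A$, and hence at least the sum of the $k$ smallest. Adding the processing times gives (1). $\square$

### 4.2. Uniform machines

Suppose that machine $i$ has speed $s_i>0$, that all machines are available at time 0, and that all jobs have processing requirement $p$. Redefine $t_1\le\dots\le t_n$ as the $n$ smallest members of the multiset

$$\{\ell p/s_i:\ 1\le i\le m,\ 1\le\ell\le n\},$$

and define $T_k$ and $\mathcal P$ accordingly.

The $\ell$th job on machine $i$ completes no earlier than $\ell p/s_i$, and different jobs have different pairs $(i,\ell)$. Hence (1) holds. Every permutation of $t$ is a completion time vector, since the job assigned the value $\ell p/s_i$ can run on machine $i$ during $[(\ell-1)p/s_i,\ \ell p/s_i]$. The proof of Theorem 3.3 now applies word for word. So $\mathcal P$ is again the convex hull of the completion time vectors, which is the description in Theorem 4.1 of [1].

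When both speeds and processing requirements vary, no single schedule need minimize the sum of the $k$ earliest completion times for all $k$. Take speeds 3 and 2, and requirements 6 and 12. The unique schedule of minimum total completion time finishes the two jobs at times 3 and 4, although the short job could finish at time 2. Theorem 3.1 therefore does not extend in this form to general uniform machines.
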